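# The Price of Memory in Particle Gibbs with Ancestor Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle Gibbs with ancestor sampling (PGAS) is meant to be run with few particles. We ask how slow it can be when the number of particles $N$ is small compared with the memory $m$ of the smoothing distribution. For fixed $N$, under a one-step regularity condition, the worst-case relaxation time over state-space models is $m^{(1/2+o(1))\log_2 m}$. Ordinary change-point models attain this rate. With change probability $q$, finitely many levels and data drawn from the model, the relaxation time is $2^{(1/2+o(1))\log_2^2(1/(Nq))}$, as in the East model of glassy dynamics. The lower bound rests on a theorem valid for arbitrary, possibly non-Markovian, targets and unbounded weights: in equilibrium, ancestor sampling reaches only $O(N)$ steps into the past. Writing the same change-point model in terms of its innovations leaves the particle filter unchanged, but makes PGAS converge in polynomial time.

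## 1 Introduction

Particle Gibbs (PG) [1] uses a sequential Monte Carlo (SMC) sampler to define a Markov kernel on trajectories of length $T$. Lindsten, Jordan and Schön [2] added an ancestor sampling step, closely related to backward sampling [3], and found that five particles could suffice on long data records. They also proposed rewriting degenerate models in terms of their driving noise. Their experiments invite a question. If $N$ stays small while the memory of the model grows, how quickly does PGAS slow down? A diffusive picture suggests a polynomial in the memory. The degeneracy of PG suggests an exponential.

The existing theory mainly concerns large $N$. PG is stable when $N$ is proportional to $T$ [4], and backward sampling can only improve its asymptotic variance [5]. Under two-sided bounds on transitions and weights, PGAS mixes in $O(T)$ iterations [6], and in fact in $O(\log T)$ iterations [7], once $N$ exceeds a model-dependent threshold. Poor behavior under slow or degenerate dynamics has motivated modified algorithms [8], [9]. To our knowledge, its rate has not been determined.

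We show that the rate is quasi-polynomial and find the leading constant in the exponent. In a change-point model, PGAS can alter a trajectory only shortly before an existing change point. To reach the interior of a long segment, it must therefore create and remove a scaffold of temporary change points. This is the mechanism of the East model, whose relaxation time at density $q$ is $2^{(1/2+o(1))\log_2^2(1/q)}$ [10]–[13]. We borrow its combinatorics [14] and the bisection method [11]. The main work is to compare PGAS, whose moves have unbounded range and depend on the data, with such local dynamics in both directions.

Section 2 sets up the kernel, and Section 3 bounds the range of its moves. Section 4 shows that PGAS freezes on change-point models, whatever the observation model and proposal. Section 5 gives the matching upper bounds. Section 6 treats innovation coordinates, and Section 7 discusses what remains open. Throughout, $N\ge2$ and $\lg=\log_2$.

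## 2 The PGAS kernel

### 2.1 The algorithm

Let $\gamma_t(x_{1:t})$, $t=1,\dots,T$, be unnormalized densities with respect to a product measure. Put $\gamma_0=1$, and let $\pi=\gamma_T/Z$ be the target. The proposals are $r_t(x_t\mid x_{1:t-1})$. We assume that $\gamma_t>0$ exactly where $\gamma_{t-1}r_t>0$, and set $W_t=\gamma_t/(\gamma_{t-1}r_t)$.

An ordinary SMC sampler draws $N$ independent pairs $(a_t^i,x_t^i)$ from
$$M_t(a,x)=\frac{w_{t-1}^a}{N\bar w_{t-1}}\,r_t(x\mid x_{1:t-1}^a),\qquad \bar w_t=\frac1N\sum_iw_t^i,$$
with $M_1=r_1$. It sets $x_{1:t}^i=(x_{1:t-1}^{a_t^i},x_t^i)$ and $w_t^i=W_t(x^i_{1:t})$. Write $\mathcal X_t$ for all particles and ancestor indices up to time $t$, and $\psi_t$ for their density under this sampler.

**Algorithm 1** (PGAS kernel $P$, from [2]). Given a reference $X^{(0)}=x'_{1:T}$, do the following for $t=1,\dots,T$.

1. Draw $i_t$ uniformly from $\{1,\dots,N\}$. Set $x_t^{i_t}=x'_t$ and, if $t>1$, $a_t^{i_t}=\kappa_{t-1}$.
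2. Draw the other $N-1$ pairs, the *free* particles, from $M_t$. Compute all weights.
3. Draw $\kappa_t$ with $\mathbb P(\kappa_t=i)\propto w_t^i\,\gamma_T(x_{1:t}^i,x'_{t+1:T})/\gamma_t(x_{1:t}^i)$.
4. Set $X^{(t)}=(x_{1:t}^{\kappa_t},x'_{t+1:T})$.

Return $X^{(T)}$.

In [2] the reference has the fixed label $i_t=N$. Relabeling does not affect the joint law of the trajectories $X^{(t)}$.

### 2.2 Intermediate trajectories

The following is a stagewise form of the extended target of [1], [2]. Put $U_t=(\mathcal X_t,x'_{t+1:T})$ and $U_0=x'_{1:T}$.

**Lemma 1.** *If $X^{(0)}\sim\pi$, then $(U_t,\kappa_t)$ has density*
$$\psi_t(\mathcal X_t)\Big(\prod_{s<t}\bar w_s\Big)\frac{w_t^\kappa}{N}\,\frac{\gamma_T(x_{1:t}^\kappa,x'_{t+1:T})}{Z\gamma_t(x_{1:t}^\kappa)}.\tag{1}$$
*Moreover, $X^{(t)}\sim\pi$, and $(U_t,X^{(t-1)})$ has the same law as $(U_t,X^{(t)})$.*

*Proof.* The pair $(U_1,i_1)$ has density (1). Suppose that (1) holds at time $t-1$. With $\kappa=\kappa_{t-1}$ and $i=i_t$,
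$$\frac{w_{t-1}^\kappa}{N\gamma_{t-1}(x^\kappa_{1:t-1})}=\bar w_{t-1}M_t(\kappa,x'_t)\frac{w_t^i}{\gamma_t(x^i_{1:t})},$$
so after steps 1 and 2 the pair $(U_t,i_t)$ has density (1). Step 3 redraws the index from its conditional law, and so preserves (1). The index $i_t$ selects $X^{(t-1)}$ and $\kappa_t$ selects $X^{(t)}$. This gives the equality in law, and $X^{(t)}\sim\pi$ follows by induction. ∎

## 3 The range of ancestor sampling

For $t\le u$, the trajectories $X^{(t)}$ and $X^{(u)}$ agree after time $u$. Ancestor sampling could in principle change their entire past. It rarely changes much of it.

**Theorem 1.** *Let $X^{(0)}\sim\pi$. For $1\le s\le t\le u\le T$,*
$$\mathbb P\big(X^{(t)}_{1:s}\ne X^{(u)}_{1:s}\big)\le2(1-1/N)^{(t-s+1)/2}.$$

Unlike the coalescence bounds in [15], this needs no bound on the weights. The proof uses the second-moment identity behind the variance estimators of Lee and Whiteley [16].

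*Proof.* Define
$$h_t(x_{1:t})=\frac{\int\gamma_T(x_{1:T})\,dx_{t+1:T}}{\gamma_t(x_{1:t})},\qquad \mu_t^i=\Big(\prod_{v<t}\bar w_v\Big)\frac{w_t^ih_t(x^i_{1:t})}{NZ}.$$
Put $|\mu_t|=\sum_i\mu_t^i$ and $|\mu_0|=1$. Since $\int r_tW_th_t\,dx_t=h_{t-1}$, the ordinary SMC sampler satisfies
$$\mathbb E_\psi\big[\mu_t^j\mathbf 1\{a_t^j=i\}\mid\mathcal X_{t-1}\big]=\mu_{t-1}^i/N,\qquad \mathbb E_\psi\mu_1^j=1/N.\tag{2}$$
By Lemma 1, $(\mathcal X_u,\kappa_u)$ has density $\psi_u\mu_u^\kappa$. Applying (2) repeatedly, $\mathcal X_t$ and the time-$t$ ancestor $i$ of $\kappa_u$ have joint density $\psi_t\mu_t^i$, for every $u\ge t$.

Let $m_j$ be the sum of $\mu_t^i$ over the descendants of particle $j$ at time $s$. Choose a maximizer $j^*$ as a function of $\mathcal X_t$. For every $u\ge t$, the probability that $\kappa_u$ does not descend from $j^*$ is then $\mathbb E_\psi[|\mu_t|-m_{j^*}]$.

For $v\ge s$, let $\Sigma_v$ be the sum of $\mu_v^i\mu_v^{i'}$ over ordered pairs with different ancestors at time $s$. Then
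$$(|\mu_t|-m_{j^*})^2\le|\mu_t|(|\mu_t|-m_{j^*})\le|\mu_t|^2-\sum_jm_j^2=\Sigma_t.$$
There are $N(N-1)$ ordered pairs of conditionally independent particles. Hence (2) gives
$$\mathbb E_\psi[\Sigma_v\mid\mathcal X_{v-1}]=(1-1/N)\Sigma_{v-1}\quad(v>s),\qquad \mathbb E_\psi[\Sigma_s\mid\mathcal X_{s-1}]=(1-1/N)|\mu_{s-1}|^2.$$
Apply Jensen's inequality conditionally on $\mathcal X_{s-1}$. Since $\mathbb E_\psi|\mu_{s-1}|=1$, we get $\mathbb E_\psi\sqrt{\Sigma_t}\le(1-1/N)^{(t-s+1)/2}$. If both $\kappa_t$ and $\kappa_u$ descend from $j^*$, the two trajectories agree up to time $s$. ∎

The scale $N$ cannot be reduced. With independent nonatomic coordinates and constant weights, the probability in Theorem 1 equals $(1-1/N)^{t-s+2}$ for $u>t$.

## 4 PGAS for change-point models

Let each time $t\ge2$ be a change point with probability $q$, independently. As usual [17], the state is the most recent change point:
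$$x_1=1,\qquad x_t=\begin{cases}t&\text{with probability }q,\\x_{t-1}&\text{otherwise.}\end{cases}\tag{3}$$
In this section the data $y$ may have any positive likelihood $p(y\mid x_{1:T})$, and $\pi$ is the posterior. The intermediate targets and proposals are arbitrary, subject to Section 2, and may depend on $y$. Put
$$\Lambda=\lg\frac1{Nq}.$$

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\Lambda\ge C$ and $2\le u\le T-1/q$. Draw $y$ from the model and run the PGAS chain $X[0],X[1],\dots$ from $X[0]\sim\pi$. With probability at least $1-3/\Lambda$,*
$$X_u[n]=X_u[0]\quad\text{for all }n\le2^{\Lambda^2/2-C\Lambda\lg\Lambda}.$$

Thus the change point preceding $u$ does not move by even one time step during this period.

The proof follows the counting argument for the East model [12], [14]. An *East move* on a finite set of positive integers adds or removes an element $j$. It is allowed if $j=1$ or $j-1$ is in the set. Let $\mathcal S_k$ be the family of sets reachable from $\emptyset$ through sets of size at most $k$. The next lemma is due to Chung, Diaconis and Graham [14]. A short proof is included in Appendix A.

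**Lemma 2.** *Every set in $\mathcal S_k$ lies in $\{1,\dots,2^k-1\}$. At most $k!\,2^{k(k-1)/2}$ sets in $\mathcal S_k$ have exactly $k$ elements.*

*Proof (Theorem 2).* Put
$$L=\lceil N\Lambda^2\rceil,\qquad k=\lfloor\Lambda-3\lg\Lambda\rfloor,\qquad J=2^{k-1}.$$
Then $2JLq\le2/\Lambda$. Divide the window $I=[u,u+2JL)$ into $J$ blocks of length $2L$, numbered $1,\dots,J$ from right to left. Let $\sigma(x)$ be the set of blocks containing a change point of $x$, and let $A=\{x:\sigma(x)=\emptyset\}$.

By Lemma 1, every intermediate trajectory of every iteration has law $\pi$ given $y$. Averaged over $y$, it therefore has the prior law (3). In particular, $\mathbb P(X[0]\in A)\ge1-2/\Lambda$.

Put $t_i=u-1+iL$. For large $\Lambda$ we have $t_{2J+1}<T$. In each iteration, consider the list
$$X^{(0)},\ X^{(t_0)},\ X^{(t_1)},\ \dots,\ X^{(t_{2J+1})},\ X^{(T)}.$$
Call the iteration *regular* if each $X^{(t_i)}$ agrees with its successor at all times up to $t_i-L+1$. By Theorem 1, an iteration is irregular with probability at most $(2J+2)\cdot2e^{-\Lambda^2/2}$.

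In a regular iteration, the first and last steps of the list change nothing in $I$. Consider any other step, from $z=X^{(t_i)}$ to $z'=X^{(t_{i+1})}$, and put $v=t_{i+1}+1$. The two paths differ only in $(v-2L,v)$. The time $p=z_v=z'_v$ is a change point of both, and both equal $p$ throughout $[p,v]$. So they differ only in $(p-2L,p)$. There are three cases.

- If $p$ lies to the right of $I$, only block 1 can change its status.
- If $p$ lies in block $j$, that block stays occupied, and only block $j+1$ can change its status.
- If $p$ lies to the left of $I$, nothing in $I$ changes.

Hence $\sigma$ either stays fixed or makes an East move. Also, $z_u\ne z'_u$ requires $u<p<u+2L$, so that block $J$ is occupied.

Suppose that $X[0]\in A$, that the first $n$ iterations are regular, and that $X_u$ changes during them. Since $J>2^{k-1}-1$, Lemma 2 shows that $\sigma$ leaves $\mathcal S_{k-1}$. When it first does so, it is a $k$-element member of $\mathcal S_k$. The prior probability of having such a value of $\sigma$ is at most
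$$k!\,2^{k(k-1)/2}(2Lq)^k\le4^k2^{-k^2/2},$$
because $2Lq\le2^{2-k}/\Lambda$ and $k\le\Lambda$. A union bound over the lists gives
$$\mathbb P\big(X[0]\in A,\ X_u\text{ changes within }n\text{ iterations}\big)\le n\varepsilon,\tag{4}$$
where
$$\varepsilon=(2J+2)\big(4^k2^{-k^2/2}+2e^{-\Lambda^2/2}\big)\le2^{-\Lambda^2/2+O(\Lambda\lg\Lambda)}.$$
Take $n=\lfloor1/(\Lambda\varepsilon)\rfloor$. ∎

## 5 PGAS for state-space models

### 5.1 Relaxation time and memory

We now show that this behavior is the worst possible. Let
$$\gamma_t(x_{1:t})=\prod_{s=1}^tf_s(x_s\mid x_{s-1})G_s(x_s),\qquad G_s>0,$$
and use the bootstrap proposal $r_t=f_t$. We treat $x_0$ and $x_{T+1}$ as constants and set $G_0=1$.

Let $\xi_t$ be the multiset of particle values at time $t$, and let $\xi_t(\varphi)$ be the average of $\varphi$ over it. Given the reference $X$ and $\xi_{t-1}$, the multiset $\xi_t$ consists of $X_t$ and $N-1$ independent draws from
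$$\Phi_t(x)=\xi_{t-1}\big(G_{t-1}f_t(x\mid\cdot)\big)\big/\xi_{t-1}(G_{t-1}).$$
Here PGAS coincides with backward sampling [2, Proposition 1]. It selects a path $z$ through the particles with probability proportional to $\pi(z)/\prod_t\Phi_t(z_t)$. If $X\sim\pi$, Bayes' rule gives the same conditional law for $X$ given $\xi=\xi_{1:T}$. Thus $P$ is self-adjoint and positive, as in [5], and its Dirichlet form is
$$\mathcal E(\varphi)=\langle\varphi,(I-P)\varphi\rangle_\pi=\mathbb E\operatorname{Var}(\varphi(X)\mid\xi).\tag{5}$$
The relaxation time is $\tau=\sup_\varphi\operatorname{Var}_\pi(\varphi)/\mathcal E(\varphi)$, the inverse spectral gap.

The maximal correlation of two random elements is the supremum of the correlations between square-integrable functions of each. Our first assumption says that $\pi$ has memory at most $m$.

**(A1)** For $0\le a<s<t<b\le T+1$, the maximal correlation of $X_s$ and $X_t$ given $(X_a,X_b)$ is almost surely at most $e^{-(t-s)/m}$.

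A poor proposal can make PGAS arbitrarily slow even when $T=1$. The second assumption excludes this, while allowing degenerate transitions.

**(A2)** For every $t$, $\sup G_t\le D\inf G_t$. The law of $X_t$ given $(X_{t-1},X_{t+1})$ is almost surely either a point mass or has density at most $Df_t(\cdot\mid X_{t-1})$.

**Theorem 3.** *Assume (A1) with $m\ge8$, and (A2). For all $N\ge2$ and all $T$,*
$$\lg\tau\le\tfrac12(\lg m)^2+O(\lg m\,\lg\lg m)+\lg(ND^2),$$
*with a universal implied constant.*

For change-point models we can also find the dependence on $N$. Give the segments of (3) independent levels $\theta\in\{1,\dots,K\}$ with probabilities $\nu_\theta\ge\nu_*>0$. Given the levels, the observations are independent, with positive density $g_\theta$ on a segment of level $\theta$. Summing out the levels gives a state-space model with
$$G_t(x)=\frac{\sum_\theta\nu_\theta\prod_{s=x}^tg_\theta(y_s)}{\sum_\theta\nu_\theta\prod_{s=x}^{t-1}g_\theta(y_s)},\qquad x\in\{1,\dots,t\}.\tag{6}$$
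Put $R(y)=\max_\theta g_\theta(y)/\min_\theta g_\theta(y)$, $R=\max_{t\le T}R(y_t)$ and $\delta=q\nu_*$. The next condition holds for every finite Gaussian or Poisson family.

**(A3)** For some $\zeta>0$, $\int R(y)^\zeta g_\theta(y)\,dy<\infty$ for all $\theta$.

**Theorem 4.** *Fix $\nu$ and $(g_\theta)$ satisfying (A3), and fix $0<\alpha<1<\beta$. Let $q\to0$ with $2\le N\le q^{-\alpha}$ and $2/q\le T\le q^{-\beta}$. For data drawn from the model, with probability tending to one,*
$$\lg\tau=\tfrac12\Lambda^2+O(\Lambda\lg\Lambda).$$
*The implied constant depends only on the fixed quantities.*

**Corollary 1.** *Fix $N\ge2$ and $D\ge1$. As $m\to\infty$, the supremum of $\tau$ over all horizons and all models satisfying (A1) and (A2) is $m^{(1/2+o(1))\lg m}$.*

### 5.2 Comparison with exact updates

Call $C\subseteq\{1,\dots,T\}$ an *$\ell$-grid* if consecutive elements of $C\cup\{0,T+1\}$ differ by at most $\ell$. The intervals between them are its *cells*. Define
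$$V_\ell(\varphi)=\max_{\ell\text{-grids }C}\mathbb E\operatorname{Var}(\varphi(X)\mid X_C).$$
We bound the variance by $V_\ell$, and then $V_\ell$ by the Dirichlet form. The first step, proved in Appendix A, applies bisection [11] to all cells at once.

**Lemma 3.** *Assume (A1). For $2\le\ell\le m/4$ and $\lambda=\lg(m/\ell)$,*
$$\operatorname{Var}_\pi(\varphi)\le2^{\lambda^2/2+O(\lambda\lg\lambda)}V_\ell(\varphi).$$

The second step uses a particle system with two fixed paths, a device from [4]. Let
$$Q_{t,u}(x)=\mathbb E_f\Big[\prod_{s=t}^{u-1}G_s(X_s)\,\Big|\,X_t=x\Big],\qquad\bar Q_{t,u}=\sup_xQ_{t,u}(x),$$
where $\mathbb E_f$ refers to the prior transitions. For $u>a$, define recursively
$$H_{a,u}=\bar Q_{a,u}+\frac2N\sum_{a<t<u}H_{a,t}\bar Q_{t,u}.\tag{7}$$

**Lemma 4.** *Let $\ell\le N$ and $B\ge1$. Suppose that for all $0\le a<b\le T+1$ with $b-a\le\ell$, and almost all $(x_a,x_b)$, there is $c=c(x_a,x_b)\in(a,b]$ with the following properties.*

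1. *Given $(X_a,X_b)=(x_a,x_b)$, the path $X_{c:b}$ is deterministic.*
2. *If $c>a+1$, the conditional density of $X_{a+1:c-1}$ satisfies, with $z_a=x_a$,*
$$\pi(z\mid x_a,x_b)\le\frac B{H_{a,c-1}}\prod_{t=a+1}^{c-1}G_{t-1}(z_{t-1})f_t(z_t\mid z_{t-1}).\tag{8}$$

*Then $V_\ell(\varphi)\le2eNB\,\mathcal E(\varphi)$.*

*Proof.* Fix an $\ell$-grid $C$, the values $X_C$, and a cell $(a,b)$ with $k=c-a-1\ge1$. Fix any $\xi_a$ containing $x_a$. If $a=0$, take $N$ copies of $x_0$.

Let $\Gamma^x$ be the law of $\xi_{a+1:c-1}$ when the reference at these times is $x$. Let $\Gamma^{x,z}$ be the law when each $\xi_t$ instead consists of $x_t$, $z_t$ and $N-2$ draws from $\Phi_t$. This law is symmetric in $x$ and $z$. Put $\hat Z=\prod_{t=a}^{c-2}\xi_t(G_t)$.

Choose one free label at each of the $k$ times. Consider the event that these particles form a line of descent from the reference particle at time $a$. On this event, the joint law of their values $z$ and the multisets is
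$$N^{-k}\prod_{t=a+1}^{c-1}G_{t-1}(z_{t-1})f_t(z_t\mid z_{t-1})\,dz\ \hat Z^{-1}\Gamma^{x,z}(d\xi).$$
There are $(N-1)^k$ such events. At most $N-1$ occur together, because a line of descent is determined by its last label. Since $(N-1)^{k-1}N^{-k}\ge1/(eN)$, summing and using (8) gives
$$\Gamma^x(d\xi)\ge\eta\int\pi(dz\mid x_a,x_b)\,\frac{H_{a,c-1}}{\hat Z}\,\Gamma^{x,z}(d\xi),\qquad\eta=\frac1{eNB}.\tag{9}$$

We claim that $\Gamma^{x,z}(\hat Z)\le H_{a,c-1}$. Under $\Gamma^{x,z}$, for $a<t<u\le c-1$,
$$\xi_{t-1}(G_{t-1})\,\mathbb E[\xi_t(Q_{t,u})\mid\xi_{a:t-1}]\le\frac2N\xi_{t-1}(G_{t-1})\bar Q_{t,u}+\xi_{t-1}(Q_{t-1,u}).$$
Iterating from $t=u-1$ down to $a+1$ shows that $\mathbb E\prod_{t=a}^{u-1}\xi_t(G_t)$ satisfies (7) with "$\le$". The claim follows by induction on $u$.

Let $\tilde\Gamma^{x,z}$ be the probability measure proportional to $\hat Z^{-1}\Gamma^{x,z}$. It is well defined, since the fixed particles bound $\hat Z$ below, and it is symmetric in $x$ and $z$. Jensen's inequality and (9) yield
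$$\Gamma^x\ge\eta\int\pi(dz\mid x_a,x_b)\,\tilde\Gamma^{x,z}.\tag{10}$$

Now form a partial observation $\mathcal I$ of $X$. It contains $X_C$. Independently in each cell with $c>a+1$, with probability $\eta$, it contains only the unordered pair $\{X_{a+1:c-1},z\}$, where $z$ is a fresh draw from $\pi(\cdot\mid x_a,x_b)$. Otherwise it contains $X_{a+1:c-1}$ itself.

The whole system $\xi$ can be generated from $\mathcal I$, from left to right. Use $\tilde\Gamma^{x,z}$ where a pair was revealed, and the normalized remainder in (10) otherwise. At times $c,\dots,b$ the reference is known from $X_C$. Since $\eta$ does not depend on $\xi_a$, this produces the correct joint law of $(X,\xi)$. By (5), $\mathcal E(\varphi)\ge\mathbb E\operatorname{Var}(\varphi(X)\mid\mathcal I)$.

The last expression is the Dirichlet form of the kernel that draws $\mathcal I$ and then redraws $X$ given $\mathcal I$. Given $X_C$, the cells are independent, and this kernel refreshes each of them independently with probability $\eta/2$. Such a product kernel has spectral gap $\eta/2$. Hence $\mathcal E(\varphi)\ge(\eta/2)\,\mathbb E\operatorname{Var}(\varphi(X)\mid X_C)$. ∎

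*Proof (Theorem 3).* We have $H_{a,a+1}=\sup G_a$, so (A2) gives the hypothesis of Lemma 4 with $\ell=2$ and $B=D^2$. Combine it with Lemma 3. ∎

### 5.3 The sharp rate for change points

**Lemma 5.** *In the model (3), (6), for any data, each time is a change point with posterior probability at least $\delta$, given the status of all other times. Moreover, (A1) holds with $m=2/\delta$.*

*Proof.* For nonnegative numbers $u_\theta,v_\theta$,
$$\Big(\sum_\theta\nu_\theta u_\theta\Big)\Big(\sum_\theta\nu_\theta v_\theta\Big)\ge\nu_*\sum_\theta\nu_\theta u_\theta v_\theta.$$
So splitting a segment multiplies the likelihood by at least $\nu_*$. The conditional odds of a change point are at least $q\nu_*/(1-q)$, which proves the first claim.

Set $x_{T+1}=T+1$ and condition on $(X_a,X_b)$. If $X_b\le t$, then $X_t=X_b$ is constant. Otherwise, by the first claim, the conditioned transition into each time $v\in(s,t]$ has the form $\delta\,\mathbf 1_{\{v\}}+(1-\delta)F$ for a Markov kernel $F$. Consequently,
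$$\operatorname{Var}\big(\mathbb E[\varphi(X_v)\mid X_{v-1}]\big)=(1-\delta)^2\operatorname{Var}\big(F\varphi(X_{v-1})\big)\le(1-\delta)\operatorname{Var}\varphi(X_v).$$
The maximal correlation is therefore at most $(1-\delta)^{(t-s)/2}$. ∎

*Proof (Theorem 4).* Note that $\lg(1/q)\le\Lambda/(1-\alpha)$, so powers of $q$ are absorbed in the error term.

*Lower bound.* Use (4) with $u=2$ and $n=\lfloor\delta/(\Lambda\varepsilon)\rfloor$. Let $A'=\{x:x_2=2\}$. Lemma 5 gives $\pi(A')\ge\delta$, and passing from $A$ to $A'$ changes $x_2$. By Markov's inequality, with probability $1-O(1/\Lambda)$ over the data,
$$\pi(A)\ge\tfrac12,\qquad\langle\mathbf 1_A,P^n\mathbf 1_{A'}\rangle_\pi\le\delta/4.$$
Since $P$ is self-adjoint and positive,
$$\delta/4\le\pi(A)\pi(A')-\langle\mathbf 1_A,P^n\mathbf 1_{A'}\rangle_\pi\le e^{-n/\tau}.$$
Thus $\tau\ge n/\log(4/\delta)\ge2^{\Lambda^2/2-O(\Lambda\lg\Lambda)}$.

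*Upper bound.* We apply Lemma 4 with $\ell=N$ and $c=\max(a+1,x_b)$. The path $X_{c:b}$ is then constant and equal to $x_b$. If $c>a+1$, then $X_c=c$, a transition whose probability does not depend on $X_{c-1}$. Hence
$$\pi(z\mid x_a,x_b)=\frac{G_{c-1}(z_{c-1})}{Q_{a,c}(x_a)}\prod_{t=a+1}^{c-1}G_{t-1}(z_{t-1})f_t(z_t\mid z_{t-1}).$$
It suffices to show that, with probability tending to one,
$$\max_{2\le c-a\le N}\frac{H_{a,c-1}\sup G_{c-1}}{\inf Q_{a,c}}\le q^{-O(1)}.\tag{11}$$
Let $\theta_t^*$ be the true level at time $t$, and put $\mathcal L_{a,u}=\prod_{t=\max(a,1)}^{u-1}g_{\theta_t^*}(y_t)$. Each of the following holds with probability tending to one.

(i) $R\le(T/q)^{1/\zeta}$. This follows from (A3) and Markov's inequality.

(ii) No $N$ consecutive times in $\{2,\dots,T\}$ contain more than $j=\lceil\beta/(1-\alpha)\rceil$ true change points. The failure probability is at most $T(Nq)^{j+1}\le q^{1-\alpha}$.

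(iii) $H_{a,u}\le(T^2/q)\mathcal L_{a,u}$ whenever $0\le a<u\le T$ and $u-a\le N$.

To prove (iii), note that $Q_{t,u}(x)=p(y_{t:u-1}\mid x_t=x,y_{1:t-1})$ for $t\ge1$. This is a mixture of the $K$ densities $p(y_{t:u-1}\mid\theta_t=\theta)$. So $\bar Q_{t,u}$ is at most their sum, a function of $y_{t:u-1}$ with integral $K$. Also, $\bar Q_{0,u}=p(y_{1:u-1})$ has integral one. By (7), $H_{a,u}$ is bounded by a function of the observations in $[a,u)$ with integral at most $K(1+2K/N)^N\le Ke^{2K}$. Given the true levels, these observations have density $\mathcal L_{a,u}$. Thus $\mathbb E[H_{a,u}/\mathcal L_{a,u}]\le Ke^{2K}$, and (iii) follows by Markov's inequality and a union bound.

Each $G_t(x)$ is within a factor $R$ of $g_{\theta_t^*}(y_t)$. In $Q_{a,c}(x)$, retain only the path that changes at $a+1$ and at the later true change points, and retain only the true levels. By (ii),
$$\inf Q_{a,c}\ge R^{-1}\delta^{j+1}(1-q)^N\mathcal L_{a,c}.$$
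By (iii), the left side of (11) is at most $R^2T^2q^{-1}\delta^{-j-1}(1-q)^{-N}$. This is $q^{-O(1)}$ by (i). Lemmas 3, 4 and 5 finish the proof, with $\lambda=\lg(2/(N\delta))=\Lambda+O(1)$. ∎

*Proof (Corollary 1).* The upper bound is Theorem 3. For the lower bound, take $K=1$, $q=2/m$ and $T=\lceil m\rceil$. Lemma 5 gives (A1). The weights are constant, and $X_t$ given its neighbors is either deterministic or has law $f_t(\cdot\mid X_{t-1})$. So (A2) holds with $D=1$, and Theorem 4 applies. ∎

## 6 PGAS in innovation coordinates

Following the reformulation in [2, Section 6.1], describe the model (3), (6) by its indicators $v_t=\mathbf 1\{x_t=t\}$. Take $\gamma_t=p(v_{1:t},y_{1:t})$ and propose from the prior. The model is now non-Markovian. Its posterior and particle filter are the same as before, up to a change of variables. Ancestor sampling is different, because it now holds the future indicators fixed. Call the resulting kernel $\tilde P$.

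**Theorem 5.** *For any data, any $T$ and any $N\ge2$, the norm of $\tilde P$ on mean-zero functions in $L^2(\pi)$ satisfies*
$$\|\tilde P\|^2\le1-\frac{\delta^3}{8T^3N^2R}.$$

In the setting of Theorem 4, $\tilde P$ therefore relaxes in $q^{-O(1)}$ iterations with high probability. The proof combines two standard devices: telescoping a product of projections, and canonical paths [18].

*Proof.* Let $\pi(\varphi)=0$ and run Algorithm 1 from $X^{(0)}\sim\pi$. The sequence $U_0,\dots,U_T,X^{(T)}$ is a Markov chain. Put $\varphi_t=\mathbb E[\varphi(X^{(0)})\mid U_t]$. Then $\varphi_t=\mathbb E[\varphi_{t-1}\mid U_t]$, so
$$\Delta:=\|\varphi\|^2-\|\varphi_T\|^2=\sum_{t=1}^T\|\varphi_t-\varphi_{t-1}\|^2.$$
Also $|\langle\varphi,\tilde P\varphi'\rangle_\pi|\le\|\varphi_T\|\|\varphi'\|$ for every $\varphi'$. It remains to bound $\Delta$ from below.

Let $e_t=\|\varphi_t-\varphi(X^{(t)})\|$, so that $e_0=0$. By Lemma 1,
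$$e_t=\|\varphi_t-\varphi(X^{(t-1)})\|\le e_{t-1}+\|\varphi_t-\varphi_{t-1}\|.$$
Thus $e_t^2\le T\Delta$ and $\|\varphi(X^{(t)})-\varphi(X^{(t-1)})\|^2\le4T\Delta$.

Write $v\vee t$ for $v$ with coordinate $t$ set to one. At step $t\ge2$, a given free particle takes the parent $\kappa_{t-1}$ and draws $v_t=1$ with probability at least $q/(NR)$. The selection weight of particle $i$ in step 3 is proportional to
$$\sum_\theta p(\theta_t=\theta\mid v^i_{1:t},y_{1:t-1})\;p(y_{t:T}\mid\theta_t=\theta,v'_{t+1:T}).$$
If $v_t^i=1$, the first factor is $\nu_\theta\ge\nu_*$. Such a particle is therefore selected with probability at least $\nu_*/N$. So $X^{(t)}=X^{(t-1)}\vee t$ with conditional probability at least $\delta/(N^2R)$, and
$$\mathcal D_t:=\mathbb E_\pi\big(\varphi(v\vee t)-\varphi(v)\big)^2\le4TN^2R\,\Delta/\delta.\tag{12}$$
For $t=1$ this is trivial, since $\mathcal D_1=0$.

Let $v,v'$ be independent draws from $\pi$. Put $z^t=(v'_{1:t-1},1,v_{t+1:T})$ and $z^{T+1}=v'$, so that $z^1=v$. Given a change point at $t$, the indicators before and after $t$ are independent. With Lemma 5, this shows that the law of $z^t$ is at most $\delta^{-2}\pi$. Moreover $z^t\vee(t+1)=z^{t+1}\vee t$, where insertion at $T+1$ does nothing. This joins $v$ to $v'$ by at most $2T$ insertions and deletions, using each time at most twice. By the Cauchy–Schwarz inequality and (12),
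$$\|\varphi\|^2=\tfrac12\mathbb E\big(\varphi(v)-\varphi(v')\big)^2\le2T\delta^{-2}\sum_t\mathcal D_t\le8T^3N^2R\,\delta^{-3}\Delta.\qquad∎$$

## 7 Discussion

For the models of Section 5, the cost of using few particles is governed by the memory of the smoothing distribution, and in the worst case it is quasi-polynomial. For change-point models, taking $N=q^{-\alpha}$ with $\alpha<1$ only multiplies the leading exponent by $(1-\alpha)^2$. A change of coordinates removes the superpolynomial cost. The innovation reformulation was proposed in [2] for models without a usable transition density. Theorems 4 and 5 show that it can matter just as much when that density is available.

Several questions remain. We have found the dependence on $N$ for change-point models, but the general bound in Theorem 3 does not improve with $N$. Theorem 2 covers continuous segment parameters that have been integrated out, whereas the matching upper bound uses finitely many levels. The polynomial in Theorem 5 has not been optimized. Finally, all results concern multinomial resampling at every step, as in [2]. The schemes of [9] preserve lineages for longer when the weights are nearly equal, and it would be useful to know what then replaces $N$ in Theorem 1.

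## A Proofs

### A.1 Proof of Lemma 2

We claim that every $S\in\mathcal S_k$ can be listed as $s_1,\dots,s_n$ so that, for each $i$, some $s\in\{0,s_1,\dots,s_{i-1}\}$ satisfies $0<s_i-s\le2^{k-i}$. Summing the increments bounds every element by $2^k-1$. There are at most $i2^{k-i}$ choices for $s_i$, which gives the count.

We use induction on $k$ and, for fixed $k$, on $n=|S|$. The case $n=0$ is trivial. Moves are reversible, so a nonempty $S$ can be emptied through sets of size at most $k$. Let $p$ be the first element of $S$ to be removed, and let $s$ be its predecessor in $S\cup\{0\}$.

Until $p$ is removed, the moves inside $(s,p)$ form a shifted sequence of East moves. They start from the empty set and use at most $k-n$ elements at a time. They end with $p-1$ present, unless $p-1=s$. The induction on $k$ gives $p-s\le2^{k-n}$.

Starting from $S$, perform only these moves, remove $p$, and undo the moves. This shows that $S\setminus\{p\}\in\mathcal S_k$. List that set by induction and put $s_n=p$. ∎

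### A.2 Proof of Lemma 3

If two $\sigma$-fields $\mathcal A,\mathcal B$ have maximal correlation at most $\rho$, then
$$(1-\rho)\operatorname{Var}\varphi\le\mathbb E\operatorname{Var}(\varphi\mid\mathcal A)+\mathbb E\operatorname{Var}(\varphi\mid\mathcal B).\tag{13}$$
Indeed, let $\varphi$ be centered, with projections $\varphi_1,\varphi_2$. Then $S=\|\varphi_1\|^2+\|\varphi_2\|^2$ satisfies $S=\langle\varphi,\varphi_1+\varphi_2\rangle\le\|\varphi\|\sqrt{(1+\rho)S}$, which gives (13).

*Coarse grids.* Put $d=\lceil2m\rceil$ and $Y_j=X_{jd}$ for $1\le j\le T/d$. Let $\varphi_1$ and $\varphi_2$ be centered functions of the odd and even $Y_j$, respectively. Let $\Delta_j$ denote martingale differences for the filtration generated by $Y$.

For odd $j$, the Markov property shows that $\mathbb E[\varphi_2\mid Y_{1:j+1}]$ does not depend on $Y_j$. Applying (A1) conditionally on $Y_{1:j-1}$ gives
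$$\|\Delta_j\varphi_2\|^2\le e^{-4}\big(\|\Delta_j\varphi_2\|^2+\|\Delta_{j+1}\varphi_2\|^2\big).$$
If $j$ is the last index, the left side vanishes. Hence $\sum_{j\text{ odd}}\|\Delta_j\varphi_2\|^2\le e^{-4}\|\varphi_2\|^2$. The same bound holds for $\varphi_1$ and even $j$.

Splitting $\langle\varphi_1,\varphi_2\rangle=\sum_j\langle\Delta_j\varphi_1,\Delta_j\varphi_2\rangle$ by parity bounds the correlation by $2e^{-2}<1/2$. The odd and even multiples of $d$ form two $2d$-grids, and $2d\le8m$. By (13),
$$\operatorname{Var}_\pi(\varphi)\le4V_{2d}(\varphi).\tag{14}$$

*Refinement.* Now let $1\le d<l$ be any integers, and let $C$ be a $(2l-d)$-grid. In each cell $(a,b)$ with $b-a>l$, mark the points $b-l$ and $a+l$. They are at least $d$ apart. Adding all the first marks to $C$ gives an $l$-grid, and so does adding all the second marks.

Given $X_C$, the marked pairs of states are independent across cells, and each has maximal correlation at most $e^{-d/m}$. Witsenhausen's theorem [19] states that, for independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest of the individual maximal correlations. Applying (13) conditionally on $X_C$ therefore gives
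$$V_{2l-d}\le\frac{2V_l}{1-e^{-d/m}}\le2\Big(1+\frac md\Big)V_l.\tag{15}$$

*Iteration.* Put $n=\lceil\lambda\rceil+5$, $l_0=\ell$, $d_k=\lceil l_k/n\rceil$ and $l_{k+1}=2l_k-d_k$. Then $1\le d_k<l_k$ and
$$l_{k+1}-1\ge(2-1/n)(l_k-1).$$
So $l_k\ge2^{k-2}\ell$ for $k\le n$, and in particular $l_n\ge8m$. The factor in (15) at step $k$ is at most $10n\,2^{\max(\lambda-k,0)}$. Since $V_l$ increases with $l$, (14) yields
$$\operatorname{Var}_\pi(\varphi)\le4(10n)^n\,2^{\lambda^2/2+\lambda}\,V_\ell(\varphi).\qquad∎$$
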